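# Limits of rank-based variable importance in survival analysis: one risk score always has a blind spot, two need not

Claude

*Autonomous unpublished manuscript*

## Abstract

The importance of a feature for a time-to-event outcome can be defined as the loss in oracle predictiveness caused by excluding it. Wolock, Gilbert, Simon and Carone developed root-$n$ inference for this quantity when predictiveness is the expectation of a kernel in the predictions and event times of finitely many participants. We determine how sensitive such a measure can be made to the feature's effect $D$, the mean area between the conditional survival curves with and without the feature. Prediction functions are unrestricted and may be randomized.

For binary outcomes, zero AUC importance is known to imply conditional independence. We show that this fails for survival outcomes whatever the kernel: every bounded kernel, of any degree, that uses a single risk score only through its ranks gives exactly zero importance to some feature with $D>0$. Three possible event times are enough. In contrast, we construct a rank-based kernel of two scores, of very large degree, whose importance is at least $\exp(-C/D)$ under every distribution. This is optimal up to the constant. For every kernel of finitely many scores satisfying a bounded variation condition, and every small $\delta$, some feature with $D\ge\delta$ has importance at most $\exp(-c/\delta)$.

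## 1. Introduction

Intrinsic variable importance compares the best predictiveness attainable with a group of features to the best attainable without it (Williamson et al., 2023). Wolock et al. (2025) carried this idea over to right-censored outcomes. They introduced the class of survival V-measures, which contains the landmark AUC, the Brier score, the restricted survival time mean squared error and the concordance index (C-index). Under regularity and rate conditions, they obtained efficient estimators, confidence intervals and a test of zero importance.

Their motivating task was to decide which baseline variables are worth collecting in HIV vaccine trials. For such decisions it matters what a small importance implies. With a binary outcome the answer is reassuring: a marker leaves the optimal AUC unchanged if and only if it leaves the conditional risk unchanged (Pepe et al., 2013). With an event time, the standard measures can miss a relevant feature. For example, suppose a coin determines whether the event occurs at time $1/2$, or at one of the times $1/4$ and $3/4$ with equal probability. The coin has zero C-index importance.

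The class of V-measures contains kernels of every degree, however, and there is reason to hope that a higher degree would help. Kendall's tau misses some forms of dependence. The rank correlations of degrees five and four due to Hoeffding (1948) and Bergsma and Dassios (2014) detect all dependence between two variables with a joint density. We ask how much can be gained in the same way for variable importance.

The requirement that importance vanish exactly under conditional independence was proposed as an axiom by Reyero Lobo et al. (2025). It is met by strictly proper scoring rules when the prediction is a whole distribution (see Raskutti et al., 2026), and by the coefficient of Azadkia and Chatterjee (2021). Both compare entire conditional distributions and do not measure the discrimination of a risk score. Work on elicitation studies how many reported numbers and observations are needed to recover a functional of one distribution (Casalaina-Martin et al., 2017; Frongillo and Kash, 2021). It does not treat kernels that compare the reports of different participants. For these, the best score of one participant can depend on the whole population, already for the C-index (Nowak-Vila et al., 2023). Counting dimensions does not settle the question either, because an unrestricted real score can encode a survival curve.

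In this paper, we determine the best worst-case sensitivity available within the class. Our contributions are:

(i) a proof that no bounded rank-based kernel of one score, of any degree, detects every relevant feature, even for an outcome with three values;

(ii) a proof that every kernel of finitely many scores satisfying a bounded variation condition gives exponentially small importance to some relevant features;

(iii) a rank-based kernel of two scores that detects every relevant feature and matches the bound in (ii), up to the constant in the exponent.

The kernel in (iii) establishes sharpness and is not proposed for data analysis. All proofs are in the Supplementary Material.

## 2. Problem setup

### 2.1. Data structure and notation

Let $X=(X_s,X_{-s})$ be a finite-dimensional covariate vector, with $X_s$ the features of interest, and let $T\in(0,\infty)$ be the event time. We scale time so that the horizon is $\tau=1$. Write $F(t\mid X)$ and $F(t\mid X_{-s})$ for the conditional distribution functions of $T$. The *effect* of $X_s$ is

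$$
D:=E\int_0^1\big|F(t\mid X)-F(t\mid X_{-s})\big|\,dt .
$$

It is zero exactly when $T\wedge1$ is independent of $X_s$ given $X_{-s}$.

Our results concern the distribution of $(X,T)$. The quantities involved are identified from censored data under the conditional independence and positivity conditions of Wolock et al. (2025, Theorem 1). Censoring plays no further role, and the negative results hold even in its absence.

### 2.2. Predictiveness, importance and sensitivity

A prediction consists of $k$ real scores and takes values in a product $\mathcal Y$ of $k$ intervals. A *kernel of degree $m$* is a bounded, symmetric Borel function $\omega$ of $m$ pairs $(y_i,t_i)\in\mathcal Y\times(0,\infty)$ that is constant in each $t_i$ on $(1,\infty)$. The predictiveness of a prediction $Y$ is

$$
V(Y):=E\,\omega\{(Y_1,T_1),\dots,(Y_m,T_m)\},
$$

where the pairs are independent copies of $(Y,T)$.

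Let $\xi$ be independent uniform noise. Let $v$ be the supremum of $V\{f(X,\xi)\}$, and $v_s$ the supremum of $V\{f(X_{-s},\xi)\}$, over all Borel functions $f$. The *importance* of $X_s$ is $\psi:=v-v_s\ge0$. This is the usual definition with $\xi$ appended to $X_{-s}$. Without $\xi$, an irrelevant feature could gain importance merely by breaking ties.

Wolock et al. also divide $V$ by a functional of the marginal law of $T$. We omit this factor. When positive, it does not affect whether $\psi=0$, and it is the same for all the examples used in Theorem 2.

The *sensitivity* of a kernel is

$$
\rho(\delta):=\inf\{\psi: D\ge\delta\},
$$

with the infimum taken over all covariate dimensions and all distributions of $(X,T)$.

### 2.3. Two classes of kernels

**Definition 1.** A kernel is *rank-based* if $\mathcal Y=\mathbb R^k$ and it depends on the predictions only through the signs, in $\{-1,0,1\}$, of the differences $y_i^{(l)}-y_j^{(l)}$, for $i,j\le m$ and $l\le k$.

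Thus a rank-based measure is unchanged by strictly increasing transformations of each score. Its dependence on the event times is unrestricted.

**Definition 2.** A kernel is *regular*, with constant $K\in(0,\infty)$, if the following holds. Fix a coordinate $l$, the last $m-1$ arguments of $\omega$, and values $a_0<\dots<a_n$ of the $l$th score. Then

$$
\sum_{j=1}^n\sup\big|\omega\{(y,t),\dots\}-\omega\{(y',t),\dots\}\big|\le K .
$$

The $j$th supremum is over all $t$ and all $y,y'$ that differ only in coordinate $l$, where they equal $a_{j-1}$ and $a_j$.

For $k=1$, regularity follows from the variation norm condition of Wolock et al. (2025, Condition 8).

**Example 1 (AUC and C-index).** Both are rank-based, with $k=1$ and $m=2$. Every rank-based kernel is regular, because the signs change at most $2(m-1)$ times as one score increases.

**Example 2 (Brier score and survival time MSE).** With $\mathcal Y=[0,1]$, these kernels are Lipschitz in the prediction, uniformly in time. They are therefore regular.

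**Example 3 (integrated Brier score).** If the prediction is a whole curve and the loss is integrated squared error, then

$$
\psi=E\int_0^1\{F(t\mid X)-F(t\mid X_{-s})\}^2dt\ge D^2 .
$$

Encoding the curve as one real number by a Borel isomorphism gives a kernel with $k=m=1$ and $\rho(\delta)\ge\delta^2$. Some restriction such as Definition 1 or 2 is therefore needed for any negative result.

## 3. What a predictiveness measure must miss

### 3.1. One risk score

**Theorem 1 (one score).** *Let $\omega$ be a rank-based kernel with $k=1$, of any degree. Let $G_1,G_2,G_3$ be event time distribution functions that are affinely independent as functions on $[0,1)$. There is a distribution of $(X,T)$ such that:*

*(a) $X_s$ is a fair coin independent of $X_{-s}$;*

*(b) every $F(\cdot\mid x)$ is a mixture of $G_1,G_2,G_3$;*

*(c) $\psi=0$ and $D>0$.*

*In particular, $\rho(\delta)=0$ for all sufficiently small $\delta$.*

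The $G_j$ may be three distinct exponential distributions, or point masses at three distinct times in $(0,1]$. Three components cannot be reduced to two. In a two-component model the risk at a suitable landmark determines the whole curve, so the result of Pepe et al. (2013) applies to the AUC at that landmark.

The proof does not identify the oracle. It shows that a measure without a blind spot would have an oracle rank that determines the mixture weights. Rank invariance, however, gives the first-order optimality condition an antisymmetric form. This confines the weights, with positive probability, to a set of area zero, which is impossible when they have a density.

### 3.2. Finitely many risk scores

**Theorem 2 (exponential insensitivity).** *Let $\omega$ be a regular kernel with $k$ scores, degree $m$ and constant $K$. For $0<\delta\le1/(768k)$,*

$$
\rho(\delta)\le20\,mkK\exp\Big(-\frac1{512\,k\delta}\Big).
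$$

*The bound is achieved with $X_s$ a fair coin independent of $X_{-s}$, and with a marginal law of $T$ that depends on neither $\omega$ nor $\delta$.*

The theorem also covers several measures reported side by side, such as the AUC at three landmarks together with the C-index. Give each measure its own score and add the kernels. The sum is regular, and its importance is the sum of the separate importances. A single feature therefore has exponentially small importance for all of them.

## 4. A two-score measure of optimal sensitivity

### 4.1. Construction

Put $q=10^4$ and $m=4q$. Divide $m$ participants into four blocks, writing $(i,a)$ for member $a\le q$ of block $i\le4$. Let $\pi=(2,4,1,3)$. We call the sample a *copy* if, for all $a,a'$,

$$
y^{(1)}_{ia}<y^{(1)}_{ja'}\ \text{ whenever } i<j,
\qquad
y^{(2)}_{ia}<y^{(2)}_{ja'}\ \text{ whenever } \pi(i)<\pi(j).
$$

The ordering within a block is unrestricted. Let $\iota_t\in L^2[0,1]$ be the function $u\mapsto\mathbb 1(t\le u)$. Define $\omega^\star$ as the symmetrization of

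$$
\mathbb 1(\text{the sample is a copy})\,\big\{2+\langle\iota_{t_{11}}-\iota_{t_{21}},\ \iota_{t_{12}}-\iota_{t_{22}}\rangle\big\}. \tag{1}
$$

This kernel is rank-based and depends on each time only through $t\wedge1$. The factor in braces lies in $[1,3]$.

**Theorem 3 (two scores).** *There is an absolute constant $C$ such that, for the kernel $\omega^\star$ and every distribution of $(X,T)$, we have $\psi=0$ if $D=0$, and*

$$
\psi\ge\exp(-C/D)\quad\text{if }D>0 .
$$

The indicator in (1) makes it optimal for the two scores to split the population into four groups arranged in the pattern $\pi$. The same problem then recurs within each group, so the two rankings describe a tree of unbounded depth. The factor in braces rewards splits that separate survival curves. We show that a tree built from $X_{-s}$ must make a clearly inferior split within $O(1/D)$ levels, where an improvement is still worth $\exp\{-O(1/D)\}$.

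The recursive arrangement is an iterated blow-up, an idea from extremal graph theory (Pippenger and Golumbic, 1975; see Kiem and Wei, 2026, for recent work). Our use of large blocks to force it is modelled on the theorem of Hatami et al. (2014) for blow-ups of graphs. The pattern $\pi$ is a simple permutation in the sense of Albert and Atkinson (2005). Greedy trees for vector quantization were studied by Nobel and Olshen (1996), and we prove the rate needed here directly.

### 4.2. Consequences for inference

Theorems 2 and 3 together give the exact order. For $\omega^\star$, $\log\{1/\rho(\delta)\}$ is of order $1/\delta$ as $\delta\to0$, and no regular kernel achieves a smaller order. Further scores or a higher degree can improve only the constants.

These results limit what can be read from inference on $\psi$. By Theorem 1, for any one-score rank-based measure, every level-$\alpha$ test of zero importance has power at most $\alpha$ against some relevant feature. By Theorem 2, for any regular measure and large $n$, the bound $\psi\le n^{-1/2}$ is compatible with

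$$
D\ge\frac{1}{512\,k\log n}.
$$

For $\omega^\star$, the same bound implies $D\le2C/\log n$. Root-$n$ precision on the importance scale thus guarantees, at best, logarithmic precision on the scale of survival curves. For the curve-valued predictions of Example 3, it guarantees $D\le n^{-1/4}$.

## 5. Concluding remarks

The equivalence between zero AUC importance and irrelevance does not extend to three-valued outcomes for any rank-based measure of one score. It can be restored with two scores, but only with exponentially weak worst-case sensitivity. Zero importance remains a correct statement about the chosen prediction task. When the aim is to discard a variable for other purposes as well, our results support adding a measure based on whole curves.

Several questions remain. Theorem 1 is an existence result, and the size of the missed effect depends on the kernel. The degree and constant in Theorem 3 are very large, and we have not verified the conditions for root-$n$ estimation for $\omega^\star$. We also do not know whether every finite list of separate one-score rank-based measures has a common feature with $D>0$ and importance exactly zero. Theorem 2 gives only exponentially small importance.

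# Supplementary Material

Section S1 gives a construction common to both negative results. Sections S2 and S3 prove Theorems 1 and 2. Section S4 proves Theorem 3.

## S1. Paired models

We use the following fact repeatedly. If $W$ is conditionally independent of $T$ given $Z$, then $W$ can be simulated from $Z$ and noise without changing its joint law with $T$.

Let $\{G_z\}$ be a measurable family of event time distribution functions with a Euclidean index. Write $\Psi(\mu)$ for the oracle predictiveness when the covariate is $Z\sim\mu$ and $T\mid Z\sim G_Z$.

Let $(Z^0,Z^1)$ have both marginals equal to $\mu$. Its *paired model* has $X_{-s}=(Z^0,Z^1)$, an independent fair coin $X_s\in\{0,1\}$, and $F(\cdot\mid X)=G_{Z^{X_s}}$. If $W$ is generated from $Z$ and noise, the pair *induced by $W$* consists of two conditionally independent draws from the law of $Z$ given $W$.

**Lemma 1.** *In a paired model,*

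$$
v=\Psi(\mu),\qquad D=\tfrac12E\int_0^1|G_{Z^0}(t)-G_{Z^1}(t)|\,dt .
$$

*If the pair is induced by $W$, then $v_s\ge V(Y)$ for every prediction $Y$ generated from $W$ and noise in the model with covariate $Z$.*

*Proof.* The variable $Z^{X_s}$ has law $\mu$, and $T$ is independent of $X$ given it. Hence $v=\Psi(\mu)$. The formula for $D$ follows from $F(\cdot\mid X_{-s})=(G_{Z^0}+G_{Z^1})/2$. For the last claim, simulate $W$ from its conditional law given $(Z^0,Z^1)$. Then $(W,Z^{X_s},T)$ has the original law of $(W,Z,T)$. ∎

## S2. Proof of Theorem 1

Let $\Sigma\subset\mathbb R^3$ be the triangle of probability vectors, and put $G_z=\sum_jz_jG_j$. For any coupling of $Z\sim\mu$ and $Z'\sim\mu'$,

$$
|\Psi(\mu)-\Psi(\mu')|\le C_\omega E|Z-Z'|. \tag{S1}
$$

Indeed, given $Z'$ we can simulate $Z$ and then any prediction based on $Z$. The two resulting laws of $(Y,T)$ differ in total variation by at most a constant times $E|Z-Z'|$. In particular, $\Psi$ is weakly continuous.

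Suppose that the theorem is false. Then no paired model has $\psi=0$ and $D>0$.

**Step 1: maximizing sequences reveal $Z$.** Let $V(Y_n)\to\Psi(\mu)$, and let $(Z_n^0,Z_n^1)$ be induced by $Y_n$. We claim that

$$
E|Z_n^0-Z_n^1|\to0. \tag{S2}
$$

Otherwise a subsequence converges in law to a pair $(Z^0,Z^1)$ with marginals $\mu$ and $\mathrm{pr}(Z^0\ne Z^1)>0$. In any paired model, $v_s$ is the value of $\Psi$ at the law of the midpoint of the pair. By Lemma 1 and (S1), the limiting paired model has $v_s\ge\Psi(\mu)=v$. It has $D>0$ by affine independence, a contradiction.

**Step 2: an oracle without ties.** Let $\Lambda$ be the multilinear form on $(\mathbb R^3)^m$ given by

$$
\Lambda(z_1,\dots,z_m)=m!\int\omega\{(1,t_1),\dots,(m,t_m)\}\prod_{i=1}^mG_{z_i}(dt_i).
$$

By symmetry and rank invariance, every atomless score $U$ satisfies

$$
V(U)=E\{\mathbb 1(U_1<\dots<U_m)\,\Lambda(Z_1,\dots,Z_m)\}. \tag{S3}
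$$

Let $\mu$ have a bounded density on $\Sigma$, and let $V(Y_n)\to\Psi(\mu)$. Given an atom of $Y_n$ of mass at least $a$, the conditional density of $Z$ is at most a constant divided by $a$. Such an atom keeps $E|Z_n^0-Z_n^1|$ above a positive number depending only on $a$ and $\mu$. By (S2), the largest atom of $Y_n$ tends to zero, and so does the probability of a tie among $m$ draws.

The randomized probability integral transform $U_n$ of $Y_n$ is therefore uniform and satisfies $V(U_n)\to\Psi(\mu)$. Take a subsequential weak limit $(U,Z)$ of $(U_n,Z)$. Formula (S3) passes to the limit, because its integrand is bounded and is discontinuous only at ties. Hence $U$ is an oracle. Applying (S2) to the constant sequence $U$ gives $Z=z(U)$ almost surely, for a Borel function $z:[0,1]\to\Sigma$.

**Step 3: the first-order condition.** This step parallels the differentiation of a switching function in optimal control (Agrachev and Sachkov, 2004). Put $L_0=R_0=1$ and

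$$
L_j(u)=\int_{0<u_1<\dots<u_j<u}z(u_1)\otimes\dots\otimes z(u_j)\,du_1\cdots du_j .
$$

Define $R_j(u)$ by the same integral over $u<u_1<\dots<u_j<1$. These functions are Lipschitz, with $L_j'=L_{j-1}\otimes z$ and $R_j'=-z\otimes R_{j-1}$ almost everywhere. Define a Lipschitz curve $\Phi$ in $\mathbb R^3$ by

$$
\langle a,\Phi(u)\rangle=\sum_{i+j=m-1}\Lambda\{L_i(u)\otimes a\otimes R_j(u)\},\qquad a\in\mathbb R^3 .
$$

Fix a Borel set $H$ and an interval $I$ in $[0,1]$. When $U\in H$, replace $U$ with probability $\epsilon$ by an independent uniform draw from $I$. By (S3), the derivative of predictiveness at $\epsilon=0$ is

$$
\int_H\Big\langle z(u),\ \frac1{|I|}\int_I\Phi(u')\,du'-\Phi(u)\Big\rangle du,
$$

and it cannot be positive. Let $H$ vary, and let $I$ range over intervals with rational endpoints. By continuity of $\Phi$, for almost every $u$,

$$
\langle z(u),\Phi(u')-\Phi(u)\rangle\le0\quad\text{for all }u'\in[0,1]. \tag{S4}
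$$

Differentiating the definition of $\Phi$ gives, almost everywhere,

$$
\langle a,\Phi'(u)\rangle=\sum_{i+j=m-2}\Lambda\big[L_i(u)\otimes\{z(u)\otimes a-a\otimes z(u)\}\otimes R_j(u)\big].
$$

The right side is an antisymmetric bilinear form in $z(u)$ and $a$, with coefficients that are Lipschitz in $u$. Antisymmetric forms on $\mathbb R^3$ are represented by cross products. Hence there is a Lipschitz curve $b$ such that

$$
\Phi'(u)=b(u)\times z(u)\quad\text{almost everywhere}. \tag{S5}
$$

In particular $\langle b,\Phi'\rangle=0$, and so, for some constant $c_1$ and all $u,u'$,

$$
|\langle b(u),\Phi(u')-\Phi(u)\rangle|
=\Big|\int_u^{u'}\langle b(u)-b(w),\Phi'(w)\rangle\,dw\Big|\le c_1(u'-u)^2. \tag{S6}
$$

**Step 4: choosing $\mu$ so that $\Phi$ is not constant.** Let $\bar z$ be the centroid of $\Sigma$. For $r\in[0,1]$, let $\mu_r$ be the uniform law on $\bar z+r(\Sigma-\bar z)$. By (S1), $g(r):=\Psi(\mu_r)$ is Lipschitz.

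All these models have the same marginal law of $T$. If $g(1)=g(0)$, then $\mu_1$ has a maximizing sequence independent of $Z$, contrary to (S2). Thus $g'(r)$ exists and is nonzero for some $r\in(0,1)$.

Apply Steps 2 and 3 to $\mu=\mu_r$. The variable $\bar z+(r'/r)\{z(U)-\bar z\}$ has law $\mu_{r'}$. Substituting it for $Z$ in (S3) gives a polynomial in $r'$ that is at most $g(r')$, with equality at $r'=r$. Their derivatives at $r$ agree, so

$$
0\ne g'(r)=\frac1r\int_0^1\langle z(u)-\bar z,\Phi(u)\rangle\,du .
$$

Since $\int_0^1z(u)\,du=\bar z$, the curve $\Phi$ is not constant.

**Step 5: the contradiction.** We now know that $\Phi'\ne0$ on a set of positive measure. Permuting coordinates preserves (S5), up to the sign of $b$. We may therefore assume that, on a Borel set $H$ of positive measure, (S4) holds and

$$
\Phi_1'=b_2z_3-b_3z_2\ne0,\qquad b_3\ne0 .
$$

On $H$ write

$$
z(u)=\alpha(u)\,b(u)+\beta(u)\,(\kappa(u),1,0),
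$$

where $\alpha=z_3/b_3$, $\beta=-\Phi_1'/b_3\ne0$ and $\kappa=(z_1-\alpha b_1)/\beta$.

Shrink $H$, keeping its measure positive, so that $\alpha$ and $1/\beta$ are bounded and $\beta$ has constant sign. We can also arrange that the difference quotients of $\Phi_1$ between points of $H$ have constant sign and are bounded away from zero. Indeed, at each $u\in H$ there is an integer $N$ such that all quotients with $0<|u'-u|\le1/N$ have the sign of $\Phi_1'(u)$ and modulus at least $1/N$. Fix one sign and one $N$ that occur with positive measure, and intersect with a suitable interval of length $1/N$.

For $u,u'\in H$, inequalities (S4) and (S6) give

$$
\operatorname{sign}(\beta)\big[\kappa(u)\{\Phi_1(u')-\Phi_1(u)\}+\Phi_2(u')-\Phi_2(u)\big]\le c_2(u'-u)^2 .
$$

Add the same inequality with $u$ and $u'$ exchanged. The terms in $\Phi_2$ cancel. Dividing by $|\Phi_1(u')-\Phi_1(u)|$, we find a fixed sign $\varsigma$ and a constant $c_3$ such that

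$$
\varsigma\{\kappa(u')-\kappa(u)\}\ge-c_3(u'-u)\qquad\text{for }u<u'\text{ in }H .
$$

Thus $a(u):=\varsigma\kappa(u)+(c_3+1)u$ satisfies $a(u')-a(u)\ge u'-u$ for $u<u'$ in $H$. Both $u$ and $\kappa(u)$ are therefore Lipschitz functions of $a(u)$ on $H$. Extend them to Lipschitz functions $\tilde u:\mathbb R\to[0,1]$ and $\tilde\kappa:\mathbb R\to\mathbb R$.

Consider the locally Lipschitz map of $\mathbb R^3$ given by

$$
(a,x_1,x_2)\mapsto x_1\,b\{\tilde u(a)\}+x_2\,(\tilde\kappa(a),1,0).
$$

The cone $\{xz(u):x>0,\ u\in H\}$ lies in the image of the set

$$
\big\{(a,x_1,x_2):\ \tilde u(a)\in H,\ \ x_1=x_2\,(\alpha/\beta)\{\tilde u(a)\}\big\}.
$$

This set is the graph of a Borel function of $(a,x_2)$, so it has volume zero. Locally Lipschitz maps of $\mathbb R^3$ preserve null sets, so the cone has volume zero too.

Now let $\zeta$ be uniform on $(1,2)$ and independent of $U$. Since $z(U)\sim\mu_r$, the vector $\zeta z(U)$ has a density in $\mathbb R^3$. Yet it lies in the cone with probability at least $|H|>0$. This contradiction proves the theorem. ∎

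## S3. Proof of Theorem 2

Put $B=\lfloor1/(64\delta)\rfloor\ge12k$ and $L=\lfloor e^{B/(8k)}/4\rfloor\ge1$. Divide $[0,1]$ into $B$ equal intervals $I_1,\dots,I_B$. For $z\in\{-1,1\}^B$, define

$$
G_z(t)=\tfrac12t+\tfrac12z_j\operatorname{dist}(t,\partial I_j),\qquad t\in I_j,
$$

and place the remaining mass $1/2$ at time $2$. The slopes are $0$ or $1$, so $G_z$ is a distribution function. Let $\mu$ be uniform on $\{-1,1\}^B$. The marginal distribution function of $T$ is then $t/2$ on $[0,1]$. With $d_H$ denoting Hamming distance,

$$
\int_0^1|G_z(t)-G_{z'}(t)|\,dt=\frac{d_H(z,z')}{4B^2}. \tag{S7}
$$

Choose $Y$ with $V(Y)\ge\Psi(\mu)-mkK/L$. Cut the range of each score at its quantiles of levels $1/L,\dots,(L-1)/L$, treating each cut point as a bin of its own. There are at most $2L$ bins per score, and every bin that is not a cut point has probability at most $1/L$. Let $W$ record the bins of all $k$ scores. It takes at most $(2L)^k\le e^{B/8}/2$ values. We use the paired model induced by $W$.

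*The importance is small.* Using fresh noise, draw $\tilde Y$ from the conditional law of $Y$ given $W$. Then $Y$ and $\tilde Y$ lie in the same bins. Replace $Y_i$ by $\tilde Y_i$ in the kernel, one participant and one coordinate at a time.

Condition on the other participants. The change in the kernel is at most its oscillation over the current bin, taken uniformly in this participant's time and other scores. By regularity these oscillations sum to at most $K$ over the bins, and they vanish on single points. Each replacement therefore changes the expectation by at most $K/L$. Thus $V(\tilde Y)\ge V(Y)-mkK/L$. Since $L\ge e^{B/(8k)}/8$, Lemma 1 gives

$$
\psi\le\frac{2mkK}{L}\le20\,mkK\exp\Big(-\frac1{512\,k\delta}\Big).
$$

*The effect is large.* By Hoeffding's inequality, a Hamming ball of radius $B/4$ has $\mu$-probability at most $e^{-B/8}$. Hence

$$
\mathrm{pr}\{d_H(Z^0,Z^1)\le B/4\}
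=\sum_{w,z}\mathrm{pr}(Z=z\mid W=w)\,\mathrm{pr}\{d_H(z,Z)\le B/4,\ W=w\}\le\tfrac12 .
$$

So $E\,d_H(Z^0,Z^1)\ge B/8$. Lemma 1 and (S7) give $D\ge1/(64B)\ge\delta$. ∎

## S4. Proof of Theorem 3

### S4.1. Additional notation

Norms and inner products are those of $L^2[0,1]$. Write $F=F(\cdot\mid X)$, $F_{-s}=F(\cdot\mid X_{-s})$ and $\lambda=4^{-m}$. Symmetrization does not change expectations, so we work directly with (1).

For an event $A$ determined by $X$ and independent noise, *population $A$* is the law of $(X,T)$ given $A$. We write $V_A$, $v(A)$, $v_s(A)$ and $\psi(A)$ for quantities computed in it, and put

$$
M_A=E(F\mid A),\qquad\sigma(A)=\sup_{\|e\|\le1}E\big(|\langle F-M_A,e\rangle|\ \big|\ A\big)\le1 .
$$

A *split* of $A$ is a partition into parts $A_1,\dots,A_4$, determined by $X$ and fresh noise, with proportions $p_i=\mathrm{pr}(A_i\mid A)>0$. It is *balanced* if every $p_i>1/5$. It is *residual* if it uses only $X_{-s}$ and noise. Its *reward* is

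$$
S=(p_1p_2p_3p_4)^q\,\big(2+\|M_{A_1}-M_{A_2}\|^2\big).
$$

A sample is *aligned* if, for each $i$, all members of block $i$ lie in $A_i$. The *relation* between two participants is the pair of signs of their score differences.

Given a prediction $Y_i$ on each part $A_i$, we *glue* them as follows. Apply strictly increasing maps that send the first score of $Y_i$ into $(i,i+1)$ and the second into $(\pi(i),\pi(i)+1)$.

### S4.2. An exact recursion for oracle predictiveness

**Lemma 2.** *A glued prediction has predictiveness $S+\sum_ip_i^mV_{A_i}(Y_i)$.*

*Proof.* The pattern $\pi$ has the following property: for any set of two or three blocks, some other block has different relations to two blocks in the set. For two blocks, this holds because any two indices differ by at least two in position or in $\pi$-value, so a third lies between them. For three blocks, it holds because no index is extreme in both orders.

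Consider a copy under the glued prediction, and let $P_i$ be the set of its members in $A_i$. Each participant outside $P_i$ has the same relation to all of $P_i$. By the property above, $P_i$ cannot meet exactly two or three blocks. If it meets all four, then it is the whole sample, since a participant outside it would have the same relation to the three blocks other than their own.

So either the sample lies in one part, or each $P_i$ lies in one block. In the second case the four sets $P_i$ are the four blocks, and the first score shows that the sample is aligned.

Conversely, every aligned sample is a copy. Aligned samples have probability $(p_1p_2p_3p_4)^q$. Given alignment, the factor in braces in (1) has mean $2+\|M_{A_1}-M_{A_2}\|^2$. Samples lying within $A_i$ contribute $p_i^mV_{A_i}(Y_i)$. ∎

**Lemma 3.** *Suppose that, under a prediction $Y$ in population $A$, a sample is a copy with probability greater than $2\lambda/3$. Then there is a balanced split determined by $Y$ such that gluing the restrictions of $Y$ to its parts does not decrease predictiveness.*

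*Proof.* All probabilities refer to population $A$.

*The split.* For $l\le2$ and $r\le4$, let $I_r^l$ be the set of real $y$ such that

$$
\mathrm{pr}(Y^{(l)}<y)>(r-1)/5\quad\text{and}\quad\mathrm{pr}(Y^{(l)}>y)>(4-r)/5 .
$$

The first requirement is omitted when $r=1$, and the second when $r=4$. If $r'\ge r+2$, then $I_r^l$ and $I_{r'}^l$ are disjoint, because at a common point the two probabilities would sum to more than one. Hence the four rectangles $Q_i=I_i^1\times I_{\pi(i)}^2$ are disjoint. Put $A_i=\{Y\in Q_i\}$ for $i\ge2$, and let $A_1$ be the remainder.

*Copies that are not aligned are rare.* For a copy, let $R_i$ be the smallest closed axis-parallel rectangle containing the predictions of block $i$. These rectangles are strictly ordered in each coordinate. Call the copy *large* if $\mathrm{pr}(Y\in R_i)>1/5$ for every $i$. In that case $R_i\subset Q_i$, so a large copy is aligned. For any other copy, the arithmetic–geometric mean inequality gives

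$$
\prod_i\mathrm{pr}(Y\in R_i)\le\theta:=\tfrac15\big(\tfrac4{15}\big)^3 .
$$

Fix the predictions of any two designated participants. There are at most $q^{16}$ ways to choose the members that attain the four extremes in each block. Condition on their predictions as well. At least $q-6$ further members of each block must then fall in the corresponding rectangle. Therefore, given the two designated predictions, the probability of a copy that is not large is at most

$$
\gamma:=q^{16}\theta^{q-6}.
$$

We have $256\theta<0.971$, so $(256\theta)^q<10^{-127}$. Also $q^{16}=10^{64}$, $\theta^{-6}<10^{15}$ and $m^2<10^{10}$. Thus $m^2\gamma<10^{-38}\lambda$.

It follows that

$$
(p_1p_2p_3p_4)^q\ge2\lambda/3-\gamma\ge\lambda/2>\theta^q .
$$

This forces every $p_i>1/5$, so the split is balanced.

*Gains exceed losses.* Let $Y^*$ be the glued prediction. Call two participants a *bad pair* if their relations under $Y$ and $Y^*$ differ. Such participants lie in different parts. Let $\beta$ be the probability that two independent participants form a bad pair.

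A sample that is a copy under $Y$ but not under $Y^*$ contains a bad pair. It is not aligned, so it is not large. Such samples have probability at most $m^2\beta\gamma$.

In the other direction, for some $i\ne j$ the probability of a bad pair with first member in $A_i$ and second in $A_j$ is at least $\beta/12$. An aligned sample in which $(i,1)$ and $(j,1)$ form a bad pair is a copy under $Y^*$ but not under $Y$. Such samples have probability at least $(\lambda/2)(\beta/12)$.

Since the factor in braces in (1) lies in $[1,3]$,

$$
V_A(Y^*)-V_A(Y)\ge\beta\,(\lambda/24-3m^2\gamma)\ge0 .\qquad∎
$$

Lemma 2 shows that, for every split,

$$
v(A)\ge S+\sum_ip_i^m\,v(A_i). \tag{S8}
$$

A prediction not covered by Lemma 3 has predictiveness at most $2\lambda$, which is the reward of a purely random split into equal parts. Lemmas 2 and 3 therefore give

$$
v_s(A)=\sup\Big\{S+\sum_ip_i^m\,v_s(A_i)\Big\}, \tag{S9}
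$$

where the supremum is over balanced residual splits. We call such a split *$\eta$-optimal* if it attains (S9) to within $\eta$.

For a balanced split, the definition of $\sigma$ gives

$$
\|M_{A_i}-M_A\|\le5\sigma(A),\qquad\sigma(A_i)\le10\sigma(A). \tag{S10}
$$

Also, if all $p_i\ge1/5$, then $p_i\le2/5$ and $\sum_ip_i^m\le(2/5)^{m-1}<10^{-7}$.

Call a split *weak* if $\|M_{A_1}-M_{A_2}\|\le\sigma(A)/4$.

**Lemma 4.** *If some $\eta$-optimal split of $A$ is weak, then $\psi(A)\ge\lambda\sigma(A)^2/32-\eta$.*

*Proof.* A prediction based on noise alone has predictiveness equal to twice its probability of producing a copy. Let $w_0$ be the supremum of these values. It does not depend on the population, and $2\lambda\le w_0\le v_s(A)\le v(A)\le3$.

Apply (S9) to a population with constant covariates. By continuity and compactness,

$$
2(p_1p_2p_3p_4)^q+w_0\sum_ip_i^m\le w_0 \tag{S11}
$$

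whenever all $p_i\ge1/5$, with equality for some such vector $p^\circ$. Equality implies $(p_1^\circ p_2^\circ p_3^\circ p_4^\circ)^q\ge\lambda/2$.

*A lower bound for $v(A)$.* Fix $e$ with $\|e\|\le1$. Let $\zeta\in[-2,2]$ be the sign of $\langle F-M_A,e\rangle$ minus its mean in $A$. Assign a participant to the four parts with probabilities

$$
p_1^\circ+\zeta/10,\qquad p_2^\circ-\zeta/10,\qquad p_3^\circ,\qquad p_4^\circ .
$$

This split has proportions $p^\circ$, and

$$
\langle M_{A_1}-M_{A_2},e\rangle=\frac1{10}\Big(\frac1{p_1^\circ}+\frac1{p_2^\circ}\Big)E\big(|\langle F-M_A,e\rangle|\ \big|\ A\big).
$$

The coefficient of the expectation is at least $1/2$. Use (S8) with $v(A_i)\ge w_0$, and take the supremum over $e$. This gives

$$
v(A)\ge w_0+\lambda\sigma(A)^2/8. \tag{S12}
$$

*An upper bound for $v_s(A)$.* Put $x(A)=v_s(A)-w_0$. By (S11), any $\eta$-optimal split satisfies

$$
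x(A)\le\lambda\|M_{A_1}-M_{A_2}\|^2+\sum_ip_i^mx(A_i)+\eta. \tag{S13}
$$

Suppose that $x\le200\lambda\sigma^2+r$ in every population, as is true for $r=3$. By (S10) and (S13), with $\eta\to0$,

$$
x\le100\lambda\sigma^2+10^{-7}(20000\lambda\sigma^2+r)\le200\lambda\sigma^2+10^{-7}r .
$$

Iterating shows that $x\le200\lambda\sigma^2$ in every population.

Insert this bound for the parts in (S13). For a weak $\eta$-optimal split we obtain

$$
x(A)\le\big(\tfrac1{16}+\tfrac1{32}\big)\lambda\sigma(A)^2+\eta .
$$

Comparison with (S12) completes the proof. ∎

### S4.3. Every residual tree has a shallow weak split

The next lemma uses the monotonicity of distribution functions. Its adaptive bisection follows Birman and Solomyak (1967).

**Lemma 5.** *In every population, $E(\|F-M_A\|\mid A)\le13\,\sigma(A)^{2/3}$.*

*Proof.* We drop $A$ from the notation. If $\sigma=0$, then $F=M$ almost surely. Otherwise put $h=\sigma^{2/3}\le1$. Extend $F$ and $M$ by $0$ on $(-\infty,0)$ and by $1$ on $[1,\infty)$.

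For a dyadic interval $I\subset[0,1)$, let $I^-$ and $I^+$ be the adjacent intervals of the same length. Let $o(I)$ be the oscillation of $M$ on $I^-\cup I\cup I^+$. Call $I$ *heavy* if $|I|\,o(I)^2>h^3$.

Over the intervals of length $2^{-j}$, the oscillations sum to at most $3$. The number of heavy intervals is therefore at most

$$
\sum_{j\ge0}\min\big(2^j,\ 3h^{-3/2}2^{-j/2}\big)\le13/h .
$$

Starting from $[0,1)$ and repeatedly bisecting heavy intervals gives a partition $\mathcal P$ into at most $14/h$ intervals, none of them heavy.

For $t\in I$, the value $F(t)$ lies between the averages of $F$ on $I^-$ and $I^+$. Let $e_I^\pm$ be the restriction of $|I|^{-1/2}\mathbb 1_{I^\pm}$ to $[0,1]$. Then

$$
|F(t)-M(t)|\le|I|^{-1/2}\max_\pm|\langle F-M,e_I^\pm\rangle|+o(I).
$$

Enumerate the functions $e_I^\pm$, for $I\in\mathcal P$, as $e_1,\dots,e_N$. Here $N\le28/h$ and $\|e_j\|\le1$. Taking norms gives

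$$
\|F-M\|\le\Big(\sum_j\langle F-M,e_j\rangle^2\Big)^{1/2}+\sqrt{14}\,h .
$$

For independent fair signs $\epsilon_j$, Khintchine's inequality states that $(\sum_jx_j^2)^{1/2}\le\sqrt3\,E|\sum_j\epsilon_jx_j|$. The first term therefore has expectation at most

$$
\sqrt3\,\sigma\,E\Big\|\sum_j\epsilon_je_j\Big\|\le\sigma\sqrt{3N}\le\sqrt{84}\,h .
$$

Finally, $\sqrt{84}+\sqrt{14}<13$. ∎

A *residual tree* is obtained from the whole population by applying balanced residual splits recursively. Its nodes are called *cells*, and the root has depth zero.

**Lemma 6.** *There is an absolute constant $C_2$ with the following property. If $D>0$, every residual tree has a cell $A$ of depth at most $C_2/D$ whose split is weak and for which $\sigma(A)^{2/3}>D/52$.*

*Proof.* Suppose that there is no such cell of depth less than an integer $J\ge1$. We show that $JD$ is bounded by an absolute constant. The *path from $A$* is the sequence of cells $A=A^0,A^1,\dots$ containing a random participant of $A$, continued to depth $J$.

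**Step 1: counting cells at one scale.** Fix $h$ with $D/52\le h<1$. Call a cell *active* if its depth is less than $J$ and $h<\sigma^{2/3}\le2h$. By assumption, its split is not weak.

On passing from an active cell $A$ to a random child, the mean curve has an increment of mean zero. By (S10), its norm is at most $5(2h)^{3/2}\le15h$. Its mean square is at least

$$
\tfrac15\big(\|M_{A_1}-M_A\|^2+\|M_{A_2}-M_A\|^2\big)\ge\tfrac1{10}\|M_{A_1}-M_{A_2}\|^2\ge h^3/160 .
$$

Let $N_h$ be the largest expected number of active cells on the path from any one cell. It is finite. If it is positive, it is attained at an active cell $A$. Along the path from that cell, $\Delta_l=M_{A^l}-M_A$ is a martingale. Jensen's inequality and Lemma 5 give $E\|\Delta_l\|\le26h$. By Doob's inequality,

$$
\mathrm{pr}\big(\max_l\|\Delta_l\|>52h\big)\le\tfrac12 .
$$

Put $R=67h$. Let $\varphi(x)=\|x\|^2$ if $\|x\|\le R$, and $\varphi(x)=2R\|x\|-R^2$ otherwise. This function is convex and at most $2R\|x\|$. Hence $\varphi(\Delta_l)$ is a submartingale, starting at zero, with expectation at most $52Rh$.

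If $A^l$ is active and $\|\Delta_l\|\le52h$, then $\|\Delta_{l+1}\|\le R$. The conditional expected increment of $\varphi$ is then at least $h^3/160$. So the expected number of such steps is at most $160\cdot52R/h^2$.

Any other active cell occurs at or after the first time that $\|\Delta_l\|>52h$. These cells contribute at most $N_h/2$ in expectation. Therefore

$$
N_h\le C_1/h \tag{S14}
$$

for an absolute constant $C_1$.

**Step 2: finding a path with many such cells.** Put $d(A)=E(\|F-F_{-s}\|\mid A)$. At the root, $d\ge D$. Cells are determined by $X_{-s}$ and noise, so Jensen's inequality gives

$$
E(\|F_{-s}-M_A\|\mid A)\le E(\|F-M_A\|\mid A).
$$

By the triangle inequality and Lemma 5, $d(A)\le26\,\sigma(A)^{2/3}$.

Among cells of depth $j\le J$, choose one that maximizes $(J-j)\,d(A)$. Call its depth $j_*$ and its value $d_*$. Then $(J-j_*)d_*\ge JD$, so $j_*<J$ and $d_*\ge D$.

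Let $n=\lceil(J-j_*)/2\rceil$, and follow the path from the chosen cell. The sequence $d(A^l)$ is a martingale starting at $d_*$. By maximality, $d(A^l)\le2d_*$ for $l<n$. Stop at the first $l$ with $d(A^l)\le d_*/2$, or at $n-1$ if there is none. Optional stopping shows that, with probability at least $1/3$, we have $d(A^l)>d_*/2$ for all $l<n$.

On this event all $n$ cells satisfy $\sigma^{2/3}>d_*/52$. Summing (S14) over $h=2^id_*/52<1$, for $i\ge0$, gives

$$
n/3\le104\,C_1/d_* .
$$

Hence $JD\le2nd_*\le624\,C_1$. The lemma follows with $C_2=624\,C_1$, on taking $J=\lfloor C_2/D\rfloor+1$. ∎

### S4.4. Conclusion of the proof

If $D=0$, then $X_s$ can be simulated from $X_{-s}$ and noise without changing the law of $(X,T\wedge1)$. Hence $\psi=0$.

Let $D>0$ and $\eta>0$. Build a residual tree by choosing an $\eta$-optimal split in every cell. By (S8) and the definition of an $\eta$-optimal split, for each child $A_i$ of a cell $A$,

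$$
\psi(A)\ge\sum_{j=1}^4p_j^m\psi(A_j)-\eta\ge5^{-m}\psi(A_i)-\eta .
$$

Follow this inequality from the root to the cell supplied by Lemma 6, and apply Lemma 4 there. We obtain

$$
\psi\ge5^{-mC_2/D}\,\frac{\lambda}{32}\Big(\frac D{52}\Big)^3-\Big(\frac{C_2}D+1\Big)\eta .
$$

Let $\eta\to0$. Since $m$ is fixed, $D\le1$ and $\log(1/D)\le1/D$, the remaining term is at least $\exp(-C/D)$ for an absolute constant $C$. ∎
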